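# Merging of Agents under Beacon-referenced Mutual Pursuit in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beacon-referenced constant bearing (CB) pursuit is meant to hold two agents on prescribed circular orbits about a fixed beacon. We ask whether it also keeps them apart. For the original three-dimensional law and its bearing-only variant, we show that almost every solution avoids collision in finite time. Nevertheless, identical agents attracted to each other and to the beacon *merge* from an open set of initial states, provided the attention given to the beacon is below a threshold (about 0.8195 for the original law, and 3/4 for the variant). The agents wind about each other ever faster, their separation decays exponentially, and together they approach a single circle. We find the decay rate and the radius exactly, and show that this motion is unstable above the threshold. For the bearing-only law below its threshold, merging is the generic outcome of a sufficiently close and nearly parallel launch.

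## I. Introduction

Pursuit laws offer a simple way to build formations from pairwise interactions. In CB pursuit, an agent steers to hold a fixed angle between its velocity and the line of sight to its target. Galloway, Justh and Krishnaprasad [1] developed this strategy in three dimensions. Galloway and Dey added a term referring to a fixed beacon, so that the center and size of a circling formation become design parameters. They studied existence and local stability of such formations in the plane [2], [3], and found circling equilibria for two agents in space [4]. In [5] they found the corresponding equilibria for a simplified law that uses only bearings.

These works assume that the agents are not collocated, and [4] points out that the feedback need not enforce this. By contrast, the range-dependent laws of Justh and Krishnaprasad [6] have Lyapunov functions that keep the separation positive. Helical formations appear in [6], and first integrals for mutual pursuit without a beacon appear in [1], [7]. To our knowledge, the behavior of the beacon-referenced laws at small separation has not been examined.

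Here we show that the beacon can make the pair collapse. Two nearby agents that attract each other can travel on a thin double helix, whose width is tied to their relative speed. The beacon term damps this relative speed, so the helix shrinks. For identical agents attracted to the beacon, with attention weight below the threshold, an open set of solutions ends in this way. The circling equilibria are then not almost globally attracting, whatever their local stability.

Under the law of [4], moreover, the merged pair does not move like a lone agent. Its internal rotation enlarges the orbit by the factor $2/(1+\lambda)$, where $\lambda$ is the attention weight. The closest analogue we know is the infinite-time merger of particles in regularized fluid models, where the merged particle also retains internal structure [8].

Section II states the model and treats finite-time collisions. Section III derives and averages the dynamics of a close pair. Section IV proves the results on merging, and Section V concludes.

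## II. Modeling the Pursuit System

### A. Agents and Steering Laws

Place the beacon at the origin, and let agent $i\in\{1,2\}$ have position $\mathbf r_i\in\mathbb R^3$ and unit velocity $\mathbf x_i$. Write

$$\rho=|\mathbf r_1-\mathbf r_2|,\qquad \mathbf e_1=-\mathbf e_2=\frac{\mathbf r_1-\mathbf r_2}{\rho},\qquad \hat{\mathbf r}_i=\frac{\mathbf r_i}{|\mathbf r_i|},\qquad \boldsymbol\omega=\frac{\mathbf e_1\times(\mathbf x_1-\mathbf x_2)}{\rho}.$$

Thus $\boldsymbol\omega$ is the angular velocity of the baseline. Let $\Pi_{\mathbf x}$ be the projection onto $\mathbf x^\perp$. The closed loop is $\dot{\mathbf r}_i=\mathbf x_i$ with

$$\dot{\mathbf x}_i=-(1-\lambda)\mu_i(\mathbf x_i\cdot\mathbf e_i-a_i)\Pi_{\mathbf x_i}\mathbf e_i-\lambda\mu_i^b(\mathbf x_i\cdot\hat{\mathbf r}_i-a_{ib})\Pi_{\mathbf x_i}\hat{\mathbf r}_i+\nu\,\boldsymbol\omega\times\mathbf x_i. \tag{1}$$

Here $\lambda\in(0,1)$, the gains $\mu_i,\mu_i^b$ are positive, and the offsets $a_i,a_{ib}$ lie in $[-1,1]$. We put $\chi=1-\nu$ and consider two cases.

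- The *full law* of [4] has $\nu=1-\lambda$, so $\chi=\lambda$.
- The *bearing-only law* of [5] has $\nu=0$, so $\chi=1$.

### B. Collisions in Finite Time

The following uses a volume argument familiar from celestial mechanics [9], with a weight adapted to (1).

**Proposition 2.1.** *For either law and any parameters, almost every solution exists for all $t\ge0$, with $\rho$, $|\mathbf r_1|$ and $|\mathbf r_2|$ positive.*

*Proof.* The first two terms of (1) have bounded divergence on the sphere. The last is a rotation field plus $-\nu\Pi_{\mathbf x_i}\mathbf e_i/\rho$, so its divergence is $2\nu\,\mathbf x_i\cdot\mathbf e_i/\rho$. The sum over $i$ is $2\nu\dot\rho/\rho$. Hence the divergence with respect to the measure $\mathfrak m=\rho^{-2\nu}\,d\mathrm{vol}$ is bounded in absolute value by a constant $M$.

Let $\mathcal B$ be the set of states with $|\mathbf r_i|\le L$ whose lifetime lies in $[1/L,L]$. The least of the three distances is 2-Lipschitz in time and tends to zero at the end of the lifetime. So for small $\tau$, each such solution spends time at least $\tau$ in the set where this distance is at most $2\tau$ and $|\mathbf r_i|\le2L$. That set has measure $O(\tau^{3-2\nu})$. Fubini's theorem gives

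$$\tau\,\mathfrak m(\mathcal B)\le Le^{ML}\,O(\tau^{3-2\nu}).$$

Since $\nu<1$, letting $\tau\to0$ shows that $\mathfrak m(\mathcal B)=0$ for every $L$. ∎

## III. Closed Loop Dynamics of a Close Pair

From now on we make three assumptions, the first two as in [4].

- (A1) All four gains equal $\mu$.
- (A2) $a_1=a_2=a$ and $a_{1b}=a_{2b}=a_0$.
- (A3) Both the neighbor and the beacon attract, i.e. $a<0$ and $a_0<0$.

Put $k=(1-\lambda)\mu$, $\beta=\lambda\mu$, $g=k|a|$ and $h=\beta|a_0|$. Rescaling length and time together changes only $\mu$, so we choose units in which $g=\chi$. The letters $M$ and $c$ denote positive constants that may change from line to line.

### A. Scaled Shape Variables

Let $\mathbf m$ be the midpoint of the agents, with $R=|\mathbf m|$ and $\mathbf b=\mathbf m/R$. Let $\delta=\rho/2$ and $\mathbf e=\mathbf e_1$. Write $\mathbf x_{1,2}=c_0\mathbf T\pm\mathbf v$, where $\mathbf T$ is a unit vector, $\mathbf v\perp\mathbf T$ and $c_0=\sqrt{1-|\mathbf v|^2}>0$. Set $\Pi=\Pi_{\mathbf T}$ and

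$$s=\mathbf T\cdot\mathbf b,\qquad \sigma=\mathbf T\cdot\mathbf e,\qquad p=\mathbf e\cdot\mathbf v,\qquad n=\mathbf T\cdot(\mathbf e\times\mathbf v),$$

$$\eta=\beta s+h,\qquad \gamma=\tfrac\beta2(1-s^2)-\eta s .$$

We consider states with $n\neq0$. Since (1) is invariant under reflections, we may take $n>0$. Define

$$\varepsilon^{1+2\chi}=n\delta^\chi,\qquad q=1+y=\frac{\delta}{\varepsilon^2},\qquad P=\frac p\varepsilon,\qquad \xi=(y,P,\sigma).$$

In the frame $\mathbf f_1=\Pi\mathbf e/|\Pi\mathbf e|$, $\mathbf f_2=\mathbf T\times\mathbf f_1$, $\mathbf T$, we have

$$\mathbf w:=\frac{\mathbf v}{\varepsilon}=\frac{P\mathbf f_1+q^{-\chi}\mathbf f_2}{\sqrt{1-\sigma^2}},\qquad \mathbf b=:b_1\mathbf f_1+b_2\mathbf f_2+s\mathbf T .$$

The midpoint, the frame, $\xi$ and $\log\varepsilon$ form coordinates on an open part of the ten-dimensional state space. The condition $\xi=0$ describes two agents abreast on a double helix of radius $\varepsilon^2$. We write $O_j$ for $O(|\xi|^j)$.

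The half-sum and half-difference of $\Pi_{\mathbf x_1}\mathbf e$ and $\Pi_{\mathbf x_2}\mathbf e$ are

$$\mathbf G_+=\mathbf e-c_0^2\sigma\mathbf T-p\mathbf v,\qquad \mathbf G_-=-c_0(p\mathbf T+\sigma\mathbf v).$$

Those of the neighbor terms in (1) are $-kc_0\sigma\mathbf G_\pm-(g+kp)\mathbf G_\mp$. Expanding the beacon terms about $(\mathbf m,\mathbf T)$ then gives

$$\begin{aligned}
\dot{\mathbf T}&=\nu\sigma\mathbf v/\delta+\big[-k\sigma\Pi\mathbf e-\eta\Pi\mathbf b\big]+O(\varepsilon),\\
\dot{\mathbf v}&=\nu(p\mathbf v-|\mathbf v|^2\mathbf e)/\delta-g\Pi\mathbf e\\
&\quad+\big[k\sigma(p\mathbf T+\sigma\mathbf v)-kp\Pi\mathbf e-\beta(\mathbf v\cdot\mathbf b)\Pi\mathbf b+\eta(s\mathbf v+(\mathbf v\cdot\mathbf b)\mathbf T)\big]+O(\varepsilon^2),\\
\dot{\mathbf m}&=[\mathbf T]+O(\varepsilon^2),\qquad \dot\delta=p,\qquad \dot{\mathbf e}=(\mathbf v-p\mathbf e)/\delta .
\end{aligned}\tag{2}$$

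In the scaled coordinates, this reads

$$\frac d{dt}=\varepsilon^{-1}X_0+X_1+O(\varepsilon),$$

where $X_1$ comes from the bracketed terms and neither vector field depends on $\varepsilon$. The remainder is uniform when $R$ is bounded below and $\xi$ lies in a compact subset of $\{q>0,\ |\sigma|<1\}$.

The fast field $X_0$ fixes $\mathbf m$. It also fixes $\varepsilon$, because the unbracketed terms give $\dot n=-\chi np/\delta$. Furthermore,

$$\begin{gathered}
X_0y=P,\qquad X_0P=\chi\Big(\frac{|\mathbf w|^2-P^2}{q}-1+\sigma^2\Big),\qquad X_0\sigma=-\frac{\chi\sigma P}{q},\\
X_0\mathbf T=\frac{\nu\sigma\mathbf w}{q},\qquad X_0\mathbf e=\frac{\mathbf w-P\mathbf e}{q}.
\end{gathered}\tag{3}$$

It has the first integrals $I=\sigma q^\chi$ and $H=\frac12|\mathbf w|^2+\chi q$. With $H_0=\chi+\frac12$ and $\kappa=\sqrt{\chi(1+2\chi)}$,

$$V:=H-H_0=V_2+O_3,\qquad V_2=\tfrac12(P^2+\kappa^2y^2+\sigma^2).$$

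Applying the bracketed terms of (2) to $n$ and $|\mathbf v|^2$, and using $\mathbf e\times\mathbf v=\sigma\mathbf T\times\mathbf v+n\mathbf T$, we obtain

$$\begin{aligned}
X_1\log\varepsilon&=\frac{\Lambda}{2H_0},\qquad \Lambda=2k\sigma^2+\eta s-\eta\sigma\frac{Pq^\chi b_2-b_1}{\sqrt{1-\sigma^2}}-\beta(Pq^\chi b_1+b_2)b_2,\\
X_1H&=k(\sigma^2|\mathbf w|^2-P^2)-\beta(\mathbf w\cdot\mathbf b)^2+\eta s|\mathbf w|^2-\Lambda H/H_0 .
\end{aligned}\tag{4}$$

### B. Averaged Dynamics

Under the full law, $\mathbf T$ wobbles on the fast time scale. We replace it by a steadier direction. For $\mathbf A_0=\mathbf T-\nu\sigma\mathbf e$, (3) gives

$$X_0\mathbf A_0=(1-\chi^2)\sigma P\,\mathbf e/q=O_2. \tag{5}$$

When $\chi\le\frac12$ we use $\mathbf A=\mathbf A_0$. Otherwise we use an exact integral.

**Lemma 3.1.** *If $\chi>\frac12$, then near $\xi=0$ there is a smooth vector $\mathbf A=\mathbf A_0+O_2$ with $X_0\mathbf A=0$.*

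*Proof.* The equations for $\xi$ in (3) are self-contained. On each surface $I=\text{const}$ near the origin, $V$ has a nondegenerate minimum, at which $P=0$. These minima form a curve of equilibria transverse to the plane $\sigma=0$. By the Morse lemma with parameter $I$, the orbits on each surface are concentric circles in suitable coordinates, traversed at a smooth nonzero angular speed. Their period $\tau(\xi)$ is therefore smooth, with $\tau(0)=2\pi/\kappa$.

In time $\tau$ the frame undergoes a spatial rotation $\mathsf R$, which depends smoothly on the state. Since the fast flow commutes with rotations, $\mathsf R$ is constant along fast orbits. At $\xi=0$ it is the rotation about $\mathbf T$ through $2\pi/\kappa$. As $\kappa>1$, this is not the identity. So $\mathsf R$ has a smooth unit axis $\mathbf A$, equal to $\mathbf T$ at $\xi=0$, and $X_0\mathbf A=0$.

By (5), $\mathbf A_0$ is constant along orbits in the plane $\sigma=0$ and along those over the curve of equilibria. On both sets, therefore, $\mathbf A=\mathbf A_0/|\mathbf A_0|=\mathbf A_0+O_2$. By transversality, $\mathbf A-\mathbf A_0$ has zero differential at $\xi=0$. ∎

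The averaged motion is governed by the constants

$$\Gamma=\frac{1+\chi}{2}\beta,\quad \alpha_0=\frac{\beta}{2(1+2\chi)},\quad \alpha_1=\frac12\Big(k-\frac{\nu\beta}{1+2\chi}\Big),\quad \alpha_2=k+\frac{\nu\beta}{2}-\frac{\chi\beta}{1+2\chi}.$$

Explicitly,

$$(\alpha_0,\alpha_1,\alpha_2)=\begin{cases}\dfrac{\mu}{2(1+2\lambda)}\big(\lambda,\ 1-\lambda^2,\ 2+3\lambda-5\lambda^2-2\lambda^3\big)&\text{(full law)},\\[2mm] \mu\big(\tfrac\lambda6,\ \tfrac{1-\lambda}2,\ 1-\tfrac{4\lambda}3\big)&\text{(bearing-only law)}.\end{cases}$$

Let $\lambda_*$ be the unique zero of $\alpha_2$ in $(0,1)$. Thus $\lambda_*\approx0.8195$ for the full law and $\lambda_*=3/4$ for the bearing-only law. Put $\alpha=\min(\alpha_1,\alpha_2)$, except that $\alpha=\mu/8$ in the resonant case $\chi=\frac12$. Then $\alpha>0$ when $\lambda<\lambda_*$, and $\alpha\ge\alpha_0$ when $\chi\le\frac12$.

We remove the oscillating terms by near-identity corrections, as is standard in averaging theory [10]. Define

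$$\mathcal E_1=\begin{cases}|\xi|+\varepsilon,&\chi>\frac12,\\ |\xi|+\varepsilon+|\xi|^2/\varepsilon,&\chi\le\frac12,\end{cases}\qquad \mathcal E_2=|\xi|^3+\varepsilon|\xi|+\varepsilon^2 .$$

**Proposition 3.2.** *Fix $R_->0$. For $R\ge R_-$ and small $|\xi|$ and $\varepsilon$, there are smooth functions $\hat\varepsilon=\varepsilon(1+O(\varepsilon))$ and $\hat V=V_2+O(\mathcal E_2)$, and a smooth unit vector $\hat{\mathbf A}=\mathbf T+O(|\xi|+\varepsilon)$, such that*

$$\tfrac{d}{dt}\log\hat\varepsilon=-\alpha_0+O(|s|+|\xi|+\varepsilon),\tag{6}$$

$$\dot{\mathbf m}=\hat{\mathbf A}+O(\mathcal E_1),\qquad \tfrac{d}{dt}\hat{\mathbf A}=-\Gamma(\hat{\mathbf A}\cdot\mathbf b-a_0)\Pi_{\hat{\mathbf A}}\mathbf b+O(\mathcal E_1),\tag{7}$$

$$\tfrac{d}{dt}\hat V\le-2\alpha V_2+O(|s||\xi|^2+\mathcal E_2).\tag{8}$$

*If $\chi\ne\frac12$, then more precisely*

$$\tfrac{d}{dt}\hat V=-\alpha_1(P^2+\kappa^2y^2)-\alpha_2\sigma^2+O(|s||\xi|^2+\mathcal E_2).\tag{9}$$

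*Proof.* Put $C=b_1^2-b_2^2$, $S=2b_1b_2$ and $\Omega=1-(1+\chi)y$. From (3),

$$\begin{gathered}
X_0b_1=\Omega b_2+O_2,\qquad X_0b_2=-\Omega b_1-\nu\sigma s+O_2,\qquad X_0s=\nu\sigma b_2+O_2,\\
X_0P=-\kappa^2y+\kappa^2(1+\chi)y^2+2\chi\sigma^2+O_3 .
\end{gathered}\tag{10}$$

*Scale.* We have $\Lambda=-\gamma+\frac\beta2C+O_1$ and $X_0S=-2C+O_1$. So (6) holds with $\log\hat\varepsilon=\log\varepsilon+\beta\varepsilon S/(8H_0)$.

*Direction.* Since $X_1\mathbf e=0$,

$$X_1\mathbf A=X_1\mathbf T-\nu(\mathbf e\cdot X_1\mathbf T)\mathbf e+O_1=-\eta(\chi b_1\mathbf f_1+b_2\mathbf f_2)+O_1 .$$

Also $X_0(b_2\mathbf f_1+b_1\mathbf f_2)=-2(b_1\mathbf f_1-b_2\mathbf f_2)+O_1$. Hence $\mathbf A+\frac14\nu\eta\varepsilon(b_2\mathbf f_1+b_1\mathbf f_2)$ has time derivative $-\frac{1+\chi}2\eta\,\Pi\mathbf b+O(\mathcal E_1)$. Its normalization $\hat{\mathbf A}$ satisfies (7).

*Shape.* Let $D=|\mathbf w|^2-H/H_0$. Then

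$$D=-2\chi y+(2-H_0^{-1})V_2+O_3,\qquad X_0(qP)=H_0D+\nu P^2+\chi q\sigma^2. \tag{11}$$

Expanding (4) gives

$$X_1V=-k(P^2+\sigma^2)-\gamma D+\eta\sigma(Pb_2-b_1)+\tfrac\beta2\big[(D-2P^2)C-(1-3\chi y)PS\big]+O_3 .$$

Set $d_2=2(1+\chi)/(4-\kappa^2)$, $d_1=1-2d_2$ and

$$u_1=-\gamma qP/H_0+\eta\sigma b_2-\tfrac\beta2(d_1yS+d_2PC).$$

Both $X_1V$ and $X_0u_1$ have linear part $2\chi\gamma y-\eta\sigma b_1-\frac\beta2(2\chi yC+PS)$. Thus $X_1V-X_0u_1=Q+O_3$, where $Q$ is a quadratic form in $\xi$ with coefficients polynomial in $(b_1,b_2,s)$. At $s=0$ we have $\gamma=\beta/2$ and $d\gamma/ds=-h$, and (10)–(11) yield

$$\begin{aligned}
Q={}&-2\alpha_1P^2-\alpha_2\sigma^2+h\sigma\big[(1+\chi)(Pb_2-yb_1)-\nu Pb_2/H_0\big]\\
&+\tfrac\beta2\big[(2-H_0^{-1})V_2-2P^2-2\chi(1+\chi)y^2+(\nu+2\chi d_2)\sigma^2\big]C\\
&+\tfrac\beta2\big[3\chi-2(1+\chi)d_2\big]yPS .
\end{aligned}\tag{12}$$

Let $\mathcal L=P\partial_y-\kappa^2y\partial_P+b_2\partial_{b_1}-b_1\partial_{b_2}$, and let $\langle\cdot\rangle$ be the time average along its flow. On polynomials of bounded degree, $\mathcal L$ is diagonalizable with imaginary eigenvalues. Hence $Q=\langle Q\rangle+\mathcal Lu_2$ for a polynomial $u_2$ quadratic in $\xi$, and $X_0u_2=\mathcal Lu_2+O_3$.

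One more correction is needed. Use the inner product with $(\xi,\xi)=2V_2$. Let $F$ be the value of $X_1\xi$ at $\xi=0$, and write $u_1=(\xi,N)+O_2$. Equality of the linear parts above says that $(\xi,F)=(\mathcal L\xi,N)+(\xi,\mathcal LN)$. The map $\xi\mapsto\mathcal L\xi$ is skew, so substituting $\xi=N$ gives $(N,F)=(N,\mathcal LN)$. Define

$$\hat V=V-\varepsilon(u_1+u_2)+\tfrac12\varepsilon^2(N,N).$$

In its derivative the terms $-\varepsilon(F,N)$ and $\varepsilon(N,\mathcal LN)$ cancel, leaving $\frac d{dt}\hat V=\langle Q\rangle+O(\mathcal E_2)$.

It remains to average (12), since passing from $s=0$ to general $s$ costs $O(|s||\xi|^2)$. All terms after the first two have frequencies $\pm1\pm\kappa$, $\pm2$ or $\pm2\pm2\kappa$. If $\chi\ne\frac12$, then $\kappa\ne1$ and these terms average to zero. This proves (9), and hence (8).

If $\chi=\frac12$, then $Y_1=yb_1+Pb_2$ and $Y_2=Pb_1-yb_2$ are invariants of $\mathcal L$. At $s=0$ they satisfy $Y_1^2+Y_2^2=y^2+P^2$, and

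$$\langle yb_1\rangle=\langle Pb_2\rangle=\tfrac12Y_1,\qquad \langle y^2C\rangle=-\langle P^2C\rangle=\langle yPS\rangle=\tfrac14(Y_1^2-Y_2^2).$$

With $k=\beta=\mu/2$ and $d_2=1$, we find

$$\langle Q\rangle=-\mu\Big(\tfrac12\sigma^2+\tfrac14Y_1^2+\tfrac18Y_2^2+\tfrac{|a_0|}8\sigma Y_1\Big)\le-\tfrac\mu4V_2 ,$$

which proves (8) in this case too. ∎

## IV. Existence of Merging Solutions

By (7), the midpoint moves approximately like a lone agent with beacon gain $\Gamma$. With $\hat s=\hat{\mathbf A}\cdot\mathbf b$, and up to errors $O(\mathcal E_1)$,

$$\dot R=\hat s,\qquad \dot{\hat s}=(1-\hat s^2)\big(R^{-1}-\Gamma(\hat s-a_0)\big).\tag{13}$$

Let $\Sigma=(0,\infty)\times(-1,1)$ and $R_*=1/(\Gamma|a_0|)$.

**Lemma 4.1.** *For every compact $K\subset\Sigma$ there is a compact $K'\subset\Sigma$ with the following property. For each small $\theta>0$ there are $t_1,d>0$ such that any solution of (13) starting within $d$ of $K$, with additive errors at most $d$, stays in $K'$ and is within $\theta$ of $(R_*,0)$ for $t\ge t_1$. If the errors decay exponentially, it converges to $(R_*,0)$ exponentially.*

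*Proof.* We use a Lyapunov function of the kind employed in [6],

$$U=R/R_*-\log R-\tfrac12\log(1-\hat s^2).$$

It is proper on $\Sigma$, and $\dot U=-\Gamma\hat s^2$ in the absence of errors. By LaSalle's principle, $(R_*,0)$ attracts $\Sigma$, uniformly on compact sets.

The linearization there has the Hurwitz polynomial $z^2+\Gamma z+R_*^{-2}$. A quadratic Lyapunov function therefore gives arbitrarily small ellipses that remain forward invariant under small errors. Inside them, exponentially decaying errors give exponential convergence. Take $K'=\{U\le\max_KU+1\}$, and use continuous dependence up to a time $t_1$ by which all unperturbed solutions from $K$ are well inside such an ellipse. ∎

We can now state the main result. Its conclusions do not depend on the choice of units.

**Theorem 4.2.** *Consider either law under (A1)–(A3), with $\lambda<\lambda_*$, and let $K\subset\Sigma$ be compact. There are $\varepsilon_1,c_1>0$ such that every solution starting with*

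$$(R,s)\in K,\qquad \varepsilon\le\varepsilon_1,\qquad |\xi|\le\begin{cases}c_1,&\chi>\frac12,\\ c_1\varepsilon^{3/4},&\chi\le\frac12,\end{cases}$$

*exists without collision for all $t\ge0$ and has the following behavior as $t\to\infty$.*

*(a) For some $\rho_\infty>0$,*
$$\rho(t)\sim\rho_\infty\exp\Big(-\frac{\lambda\mu t}{1+2\chi}\Big).$$

*(b) The shape $\xi$ tends to zero, and the baseline spins without bound:*
$$\rho\,|\boldsymbol\omega|^2\to\frac{2(1-\lambda)\mu|a|}{\chi}.$$

*(c) There is a unit-speed circular motion $\mathbf m_*(t)$, centered on the beacon, such that $\mathbf r_i-\mathbf m_*\to0$ and $\mathbf x_i-\dot{\mathbf m}_*\to0$ for both agents. Its radius is*
$$R_*=\frac{2}{(1+\chi)\lambda\mu|a_0|}.$$

*In particular, the agents merge from a nonempty open set of initial states.*

*Proof.* Choose $\ell\in(0,1)$ with $\ell\alpha_0<\alpha$, taking $\ell=\frac34$ if $\chi\le\frac12$. Let $\varepsilon_0=\varepsilon(0)$. Let $\zeta_0=\varepsilon_0^{3/4}$ if $\chi\le\frac12$, and otherwise let $\zeta_0$ be a small constant. Define

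$$\zeta=\zeta_0\big(\hat\varepsilon/\hat\varepsilon(0)\big)^\ell,\qquad Z=\hat V/\zeta^2,\qquad E=\mathcal E_1+\zeta+\varepsilon/\zeta,\qquad E_0=\zeta_0+\varepsilon_0/\zeta_0 .$$

Take $K'$ from Lemma 4.1 and put $R_-=\frac12\min_{K'}R$. For a small constant $d_*$, consider the maximal time interval on which

$$R>R_-,\qquad |\xi|<\zeta,\qquad E<d_* .\tag{14}$$

There $Z=V_2/\zeta^2+O(E)$, and (6) and (8) give

$$\dot Z\le-\big(2\alpha-2\ell\alpha_0-M|s|\big)Z+ME .\tag{15}$$

Choose $\theta$, and then $d_*$, small enough that Lemma 4.1 applies and the following hold for $t\ge t_1$: the factor in parentheses in (15) is at least $\alpha-\ell\alpha_0$, and the right side of (6) is at most $-\alpha_0/2$. Both quantities are bounded on $[0,t_1]$. It follows that $\varepsilon\le M\varepsilon_0e^{-\alpha_0t/2}$.

Each of $\varepsilon$, $\zeta$ and $\varepsilon/\zeta$ is comparable to its initial value times a positive power of $\varepsilon/\varepsilon_0$. When $\chi\le\frac12$, so is $\zeta^2/\varepsilon$, whose initial value is $\varepsilon_0^{1/2}\le E_0$. Together with (15), this gives

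$$E\le ME_0e^{-ct},\qquad |\xi|^2/\zeta^2\le M\big(|\xi(0)|^2/\zeta_0^2+E_0\big),\qquad R\ge2R_-,$$

with constants independent of $\varepsilon_0$ and $\zeta_0$. By the choice of $\zeta_0$, $\varepsilon_1$ and $c_1$, we can make $E_0$ and $|\xi(0)|/\zeta_0$ as small as we wish. Then (14) holds initially and none of its inequalities can fail. By (6), $\varepsilon$ cannot vanish in finite time, so the solution exists for all $t\ge0$.

Since $E$ decays exponentially, so does $\xi$, and by Lemma 4.1 so do $s$ and $R-R_*$. The error in (6) is thus integrable, and $\varepsilon e^{\alpha_0t}$ has a positive limit. Now (a) and (b) follow from $\rho=2\varepsilon^2q$ and $|\boldsymbol\omega|=|\mathbf e\times\mathbf w|/(\varepsilon q)$, on recalling that $g/\chi=1$ in our units.

Finally, (7) becomes $\dot{\mathbf m}=\hat{\mathbf A}$ and $\frac d{dt}\hat{\mathbf A}=-\mathbf m/R_*^2$, up to exponentially decaying errors. By variation of constants, $(\mathbf m,\hat{\mathbf A})$ approaches a solution $(\mathbf m_*,\dot{\mathbf m}_*)$ of this harmonic oscillator. That solution is periodic, so $|\mathbf m_*|\equiv R_*$ and $|\dot{\mathbf m}_*|\equiv1$. This proves (c). ∎

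**Remark 4.3.** A lone agent steering by the beacon term of (1) circles at radius $1/(\lambda\mu|a_0|)$. Under the full law, $R_*$ is larger by the factor $2/(1+\lambda)$, although the separation and the relative velocity both vanish in the limit. It can also be far from the designed radius $\lambda/\big(\mu((1-\lambda)|a|+\lambda|a_0|)\big)$ of [4, Proposition 4.2(a)]. For $\lambda=\frac12$ and $a=a_0$, the merged pair circles at $16/3$ times that radius.

Theorem 4.2 allows any launch point other than the beacon and any nonradial heading, but it requires a nearly helical initial shape. For the bearing-only law we can remove this requirement.

**Theorem 4.4.** *Consider the bearing-only law under (A1)–(A3), with $\lambda<\frac34$. Let $K\subset\Sigma$ and $\Xi\subset\{q>0,\ |\sigma|<1\}$ be compact. Then the conclusions of Theorem 4.2 hold for all initial states with $(R,s)\in K$, $\xi\in\Xi$ and $\varepsilon$ sufficiently small.*

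*In particular, fix a midpoint $\mathbf m\ne0$, a nonradial mean heading $\mathbf T$, and vectors $\mathbf d$ and $\mathbf u\perp\mathbf T$ with $\mathbf T\cdot(\mathbf d\times\mathbf u)\ne0$. Agents launched with $\mathbf r_1-\mathbf r_2=\varsigma^2\mathbf d$ and $\mathbf x_1-\mathbf x_2=\varsigma\mathbf u$ merge for all sufficiently small $\varsigma>0$.*

*Proof.* Here $\chi=1$ and $X_0\mathbf T=0$. The sublevel sets of $H$ are compact in $\{q>0,\ |\sigma|<1\}$.

*Absence of resonance.* Under $X_0$, the vector $\mathbf z=q\Pi\mathbf e$ moves in the plane $\mathbf T^\perp$ with acceleration $-\mathbf z/\sqrt{|\mathbf z|^2+I^2}$ and unit angular momentum. As a function of the polar angle, $u=1/|\mathbf z|$ obeys

$$u''+u=f(u),\qquad f(u)=u^{-2}(1+I^2u^2)^{-1/2}.$$

Differentiating gives

$$(u')''+(1-f_u)\,u'=0,\qquad (uu')''+\big(4-u^{-3}(u^3f)_u\big)\,uu'=0 .$$

We have $f_u<0<(u^3f)_u$. By Sturm comparison, consecutive zeros of $u'$ on a noncircular orbit are more than $\pi/2$ and less than $\pi$ apart. (This is the classical comparison with the Hooke and Kepler forces.) So in each period of $\xi$, the frame turns about $\mathbf T$ through an angle in $(\pi,2\pi)$. On a circular orbit it turns uniformly. In both cases, first and second harmonics of the polar angle, with coefficients depending on $(\mathbf m,\mathbf T,\xi)$, have time average zero.

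*Negligible terms.* Call a smooth function $\phi$ of the midpoint, the frame and $\xi$ *negligible* if its time average vanishes on every orbit of the fast flow $\Phi_t$. By dominated convergence, it then has zero integral against every compactly supported invariant probability measure. Taking weak limits of orbit measures shows that $\phi_L=L^{-1}\int_0^L\phi\circ\Phi_t\,dt$ tends to zero uniformly on compact invariant sets. Moreover, for any smooth $\phi$,

$$\phi-\phi_L=X_0G_L=\tfrac d{dt}(\varepsilon G_L)+O(\varepsilon),\qquad G_L=-\int_0^L(1-t/L)\,\phi\circ\Phi_t\,dt .$$

Hence, along solutions of (1), the integral of a negligible function is $o(1)$ as $\varepsilon(0)\to0$. This is uniform on bounded time intervals during which $H$ and $1/R$ stay bounded.

*Decrease of $H$.* Write $\simeq$ for equality up to negligible terms. Dropping the harmonics in (2) and (4) gives $X_1\mathbf T\simeq-\eta\Pi\mathbf b$ and

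$$X_1H\simeq k(\sigma^2|\mathbf w|^2-P^2)-\gamma|\mathbf w|^2-\tfrac23H(2k\sigma^2-\gamma).$$

Subtracting $X_0\big[\frac13(k\sigma^2-2\gamma)qP\big]$, computed from (3), we obtain

$$X_1H\simeq-k\big(1-\tfrac23\sigma^2\big)P^2-\big(k+\tfrac13k\sigma^2-\tfrac23\gamma\big)q\sigma^2 .\tag{16}$$

The right side is at most $MH$ for every $s$. At $s=0$ we have $k-\frac23\gamma=\alpha_2>0$. So for some $\theta>0$, the right side is at most $-c\psi$ whenever $|s|\le2\theta$, where $\psi=P^2+q\sigma^2$. Also $\psi\simeq\psi_1$, its average over one unit of fast time. By (3), $\psi_1>0$ unless $\xi=0$.

*Entry into the region of Theorem 4.2.* Take $K'$ and $t_1$ from Lemma 4.1. Let $c_1$ be the constant of Theorem 4.2 for a compact neighborhood of $K'$ in $\Sigma$. Put $H_1=(\max_\Xi H+1)e^{Mt_1}+1$. Let $c_2>0$ be a lower bound for $c\psi_1$ on $\{H\le H_1,\ |\xi|\ge c_1\}$, and let $t_2=t_1+H_1/c_2$.

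On $[0,t_2]$, as long as $H\le H_1$, we have $\varepsilon=O(\varepsilon(0))$, and Gronwall's inequality keeps $(R,s)$ within $o(1)$ of a solution of (13). By (16), $H\le H_1-1+o(1)$, so these bounds persist on the whole interval. If $|\xi|\ge c_1$ throughout $[t_1,t_2]$, then (16) would give $H(t_2)\le-1+o(1)$, which is impossible. The solution therefore reaches a state covered by Theorem 4.2.

For the last assertion, note that $\xi$ does not depend on $\varsigma$, while $\varepsilon$ is proportional to it. ∎

We finally show that $\lambda_*$ is the true stability threshold of this motion. Above it, an arbitrarily small tilt $\sigma$ of the baseline can grow to a fixed size.

**Proposition 4.5.** *Consider either law under (A1)–(A3), with $\lambda>\lambda_*$. There are $\sigma_0,M_0>0$ such that every solution starting with $(R,s)$ sufficiently near $(R_*,0)$ and*

$$M_0(\varepsilon+|y|+|P|)\le|\sigma|<\sigma_0$$

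*reaches $|\sigma|=\sigma_0$ in finite time.*

*Proof.* Now $\kappa>1$ and $\alpha_2<0<\alpha_1$. We have $X_1I=q^\chi\,\mathbf e\cdot X_1\mathbf T-\chi\Lambda I/H_0$. By (10), $X_1I-X_0(\eta b_2)$ vanishes at $\xi=0$, and its linear part at $s=0$ is

$$-\big[k+\beta(\nu-\chi/H_0)b_2^2\big]\sigma-(1+2\chi)h\,yb_1 .$$

This has average $-\alpha_2\sigma$. Removing the oscillating terms as in Proposition 3.2 gives $\hat I=I+O(\varepsilon)$ with

$$\tfrac d{dt}\hat I=-\alpha_2\sigma+O(|s||\xi|+|\xi|^2+\varepsilon).$$

Let $W=\hat I^2-\hat V=\frac12(\sigma^2-P^2-\kappa^2y^2)+O(\mathcal E_2)$. By (9),

$$\dot W=|\alpha_2|\sigma^2+\alpha_1(P^2+\kappa^2y^2)+O(|s||\xi|^2+\mathcal E_2).$$

Take $\sigma_0$ small. While $|\xi|\le2\sigma_0$, an invariant ellipse from the proof of Lemma 4.1 keeps $|s|$ small, and (6) keeps $\varepsilon\le2\varepsilon(0)$. Thus $\dot W\ge cW-M\varepsilon(0)^2$.

For large $M_0$ we have $W(0)\ge\sigma(0)^2/4\ge M_0^2\varepsilon(0)^2/4$. So $W$ grows exponentially until $|\xi|=2\sigma_0$. At that time $W>0$ gives $2\sigma^2\ge4\sigma_0^2-O(\mathcal E_2)$, whence $|\sigma|>\sigma_0$. ∎

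**Remark 4.6.** Proposition 4.5 concerns only merging with the agents abreast. It does not exclude merging with a tilted baseline when $\lambda>\lambda_*$, and we make no claim at $\lambda=\lambda_*$.

## V. Conclusion

Beacon-referenced mutual pursuit almost never produces a collision in finite time, but it does not guarantee a positive separation. For identical agents with attracting offsets and $\lambda<\lambda_*$, both steering laws admit an open set of solutions on which the pair collapses exponentially and circles the beacon at an explicit radius. Station-keeping with these laws therefore calls for a restriction on the launch or a separate means of keeping the agents apart.

It remains open whether Theorem 4.4 extends to the full law, what happens above $\lambda_*$, and whether merging persists for unequal agents or for cyclic pursuit with more than two agents.
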